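\documentclass[onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Cost of Repair for Gaussian Multiple Descriptions
with Two Distortion Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian source is stored on $n$ nodes so that any $k$ of them give
distortion $D_k$ and all of them give distortion $D_n$. We ask how much
must be added to restore any $f$ failed nodes exactly. With a dedicated
repair node, and the other nodes held at their minimum rate, we find the
minimum repair rate in closed form for all $k<n$, all $f\le n-k$, and every
Pareto optimal pair $(D_k,D_n)$. Without a repair node, we find the minimum
extra storage to leading order as $n\to\infty$, with $k,f,D_k$ fixed and
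$nD_n\to\gamma kD_k/(1-D_k)$, $0<\gamma<1$. It is
$f(1+\log(1/\gamma))/(2n^2)$ nats per sample per node. Both rates are
achieved by an ordinary multiple description code followed by binning.
The new results are the converses. The second goes beyond Ozarow's method
by transporting the auxiliary variable along a diffusion.
\end{abstract}

\section{Introduction}

A storage system based on multiple descriptions returns a better version
of the source the more nodes it reads. Like any storage system, it has to
replace nodes that fail \cite{Dimakis}. The descriptions are already
dependent, since small groups of them must be useful on their own, and this
dependence helps in repair. It is therefore not clear how much additional
storage repair takes, or how much of it can be saved by a special design
of the descriptions.

H{\o}st-Madsen, Yang, Kim and Lee \cite{HYKL} posed this problem both for
a reliable repair node that works together with the surviving nodes, and
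for repair information distributed over the nodes themselves. They solved
the first problem for a Gaussian source and two nodes. For $n$ nodes they
gave achievable rates and left open whether these can be improved.

We consider a Gaussian source with two distortion levels, one for any $k$
nodes and one for all $n$. Here the minimum rate without repair is known
\cite{WV1,WV2}, so the cost of repair is well defined. There are two results.
\begin{enumerate}
\item For a repair node, we find the minimum repair rate at every Pareto
optimal point of the two-level problem, for any number of nodes and any
number $f\le n-k$ of failures (Theorem~\ref{node.thm}).
\item For distributed repair, and for any division of the repair
information between the two locations, we find the minimum cost to leading
order as $n\to\infty$ (Theorem~\ref{dist.thm}). Here $k$, $f$ and $D_k$ are
fixed, and $nD_n$ tends to an interior point of the Pareto optimal range.
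\end{enumerate}

Repair of multiple descriptions is also studied in \cite{ChanHo,KCO}, and
the journal version \cite{HYKL2} of \cite{HYKL} proves optimality in some
special cases. Our achievable scheme is the binning scheme of \cite{HYKL}
without common messages. On the converse side, the closest work is that of
Song, Shao and Chen \cite{SSC}, who found the best intermediate
\emph{distortions} of a minimum rate two-level code. Repair depends instead
on the joint \emph{entropy} of the surviving nodes, for which a distortion
bound gives no upper bound. Like \cite{SSC,TMD}, we use Ozarow's noisy copy
of the source \cite{Ozarow} at several noise levels. The second converse
also uses the transport estimate of Otto and Villani \cite{OV}.

As in \cite{HYKL}, the $n$ ordinary nodes are called \emph{operational},
and $I_n=\{1,\ldots,n\}$. Logarithms are natural. Entropies and mutual
informations are divided by the block length $l$, and for random vectors in
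$\mathbb R^l$ we put $\ip{U}{V}=E[U\cdot V]/l$ and $\|U\|^2=\ip{U}{U}$.

\section{Problem Description}

The source $X$ consists of $l$ i.i.d.\ $\mathcal N(0,1)$ samples.
Operational node $i$ stores a function $M_i$ of $X$ with at most $e^{lR}$
values, and the repair node stores a function $M_0$ with at most $e^{lR_r}$
values. We write $M_A=(M_i)_{i\in A}$ and $M=M_{I_n}$. Let $1\le k<n$,
$1\le f\le n-k$ and $0<D_n<D_k<1$. The distortion requirements are
\[
\|X-E[X|M_A]\|^2\le D_k\quad(|A|=k),\qquad \|X-E[X|M]\|^2\le D_n .
\]
For each $F\subset I_n$ with $|F|=f$, a repair function estimates $M_F$
from $(M_0,M_{I_n\setminus F})$. The pair $(R,R_r)$ is \emph{achievable}
if a sequence of codes meets the rates and distortions in the limit, and
the probability of a repair error tends to zero for each $F$. This is exact
repair in the sense of \cite{HYKL}. \emph{Distributed repair} is the case
$R_r=0$, and we denote the minimum $R$ in that case by $R_t$. Any $n-f$
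nodes then determine the contents of all nodes.

It is convenient to replace $(D_k,D_n)$ by the solution $(\beta,\theta)$ of
the two linear equations
\begin{equation}
D_a=\frac{1-a\theta}{1+a\beta},\qquad a=k,n. \label{Da.eq}
\end{equation}
Thus $\beta\ge0$ means $(1-D_k)/k\ge(1-D_n)/n$, and $\theta\ge0$ means
$(D_k^{-1}-1)/k\le(D_n^{-1}-1)/n$. When both hold, we use (\ref{Da.eq}) to
define $D_a$ for all $k\le a\le n$, and put
\begin{equation}
\ell^*=\frac1{2n}\log\frac1{1-n\theta},\qquad
H_a^*=\frac12\log(1+a\beta)+a\ell^*,\qquad R^*=\frac{H_k^*}{k}.
\label{Hstar.eq}
\end{equation}
In particular $H_n^*=\frac12\log(1/D_n)$. The following is known.

\begin{prop}[\cite{PRP,WV1,WV2}]\label{known.thm}
Let $\beta,\theta\ge0$. The minimum rate without repair is $R^*$. It is
approached by codes for which any $a$ nodes, $k\le a\le n$, attain
distortion $D_a$ in the limit.
\end{prop}

These are the $(n,k)$ source-channel erasure codes of \cite{PRP}, with
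additive Gaussian test noises of variance $(1-\theta)/(\beta+\theta)$ and
pairwise covariance $-\theta/(\beta+\theta)$.

If $\theta<0$, we can lower $D_n$ until $\theta=0$ at no cost, since the
rate there equals the lower bound $\frac1{2k}\log(1/D_k)$. In the same way
$D_k$ can be lowered at no cost if $\beta<0$. The range $\beta,\theta\ge0$
therefore contains all Pareto optimal points.

We may assume that codes are \emph{symmetric}: we use the code on $n!$
source blocks, once with each permutation of the nodes. Entropies and mean
squared errors given $M_A$ then depend only on $|A|$.

\section{Repair Node}

We first ask for the smallest repair node that requires no increase in the
rate of the operational nodes. The two node converse in \cite{HYKL} is the
cut-set bound $R_r\ge\frac12\log(1/D_n)-(n-f)R$. It is tight only if the
surviving descriptions can be independent. To go further we must find how
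much dependence among them is unavoidable.

Let $B_t$ be a standard Brownian motion in $\mathbb R^l$ independent of $X$.
Put $Z_t=X+B_t/t$ for $t>0$, and let $Z_0$ be constant. For $0<t<t'$, $Z_t$
is $Z_{t'}$ plus Gaussian noise independent of $(X,Z_{t'})$. For $|A|=a$
define
\[
H_a(t)=H(M_A|Z_t),\qquad m_a(t)=\|X-E[X|M_A,Z_t]\|^2=\frac1{1+t+P_a(t)},
\]
where the last equality defines $P_a(t)\ge0$. Also put
\[
\kappa(p,t)=\frac1{1+t}-\frac1{1+t+p},\qquad
\Gamma(p;t,t')=\frac12\int_t^{t'}\kappa(p,s)\,ds .
\]

\begin{lem}\label{basic.thm}
For a symmetric code, $P_a(t)$ is nondecreasing in $t$, and $H_a(t)$ is
concave in $a$ with $H_0(t)=0$. For $t<t'$,
\begin{equation}
H_a(t)-H_a(t')=\frac12\int_t^{t'}\kappa(P_a(s),s)\,ds. \label{immse.eq}
\end{equation}
Consequently $H_a(t)\ge\Gamma(P_a(t);t,\infty)$ and
\begin{equation}
\Gamma(P_a(t);t,t')\le H_a(t)-H_a(t')\le\Gamma(P_a(t');t,t').
\label{sandwich.eq}
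\end{equation}
\end{lem}
\begin{IEEEproof}
Going from $Z_t$ to $Z_{t'}$ amounts to one more independent observation of
$X$, with signal-to-noise ratio $t'-t$. A linear update of the estimate gives
$1/m_a(t')\ge1/m_a(t)+t'-t$, which is the monotonicity. Concavity follows
from submodularity of entropy and symmetry. For (\ref{immse.eq}), write
$I(M_A;Z_t)=I(X;Z_t)-I(X;Z_t|M_A)$. The derivative in $t$ of each term on
the right is half the corresponding minimum mean squared error \cite{GSV}.
The remaining claims follow since $\kappa$ increases with $p$ and $H_a\ge0$.
\end{IEEEproof}

Put $p_a=D_a^{-1}-1$ and $\ell(t)=\Gamma(p_n;t,\infty)/n$. If a code meets
the distortion requirements, then $P_k(0)\ge p_k$ and $P_n(0)\ge p_n$, so
the lemma gives
\begin{equation}
H_k(t)\le H_k(0)-\Gamma(p_k;0,t),\qquad
H_a(t)\ge\frac anH_n(t)\ge a\ell(t)\quad(0\le a\le n). \label{two.eq}
\end{equation}
For $\theta>0$ let $t_*=\beta/\theta$. Then
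$1+t_*+p_a=(1+t_*)/(1-a\theta)$, and hence
\begin{equation}
\kappa(p_a,t_*)=\frac{a\theta}{1+t_*},\qquad
\Gamma(p_a;0,t_*)=\frac12\log(1+a\beta),\qquad \ell(t_*)=\ell^*.
\label{tstar.eq}
\end{equation}

\begin{thm}[Repair node]\label{node.thm}
Let $1\le k<n$, $1\le f\le n-k$ and $\beta,\theta\ge0$. The pair
$(R^*,R_r)$ is achievable if and only if
\begin{equation}
R_r\ge R_r^*=\frac12\log\frac{1+n\beta}{1+(n-f)\beta}
+\frac f{2n}\log\frac1{1-n\theta}. \label{Rr.eq}
\end{equation}
\end{thm}
\begin{IEEEproof}
Note that $R_r^*=H_n^*-H_{n-f}^*$. Take any sequence of symmetric codes that
meets $(R^*,D_k,D_n)$ in the limit, and let $o(1)$ refer to this sequence.
We first show that
\begin{equation}
H_a(0)\le H_a^*+o(1),\qquad k\le a\le n. \label{profile.eq}
\end{equation}

Suppose $\theta>0$. By concavity, (\ref{two.eq}) and (\ref{tstar.eq}),
\begin{equation}
H_a(t_*)\le\frac akH_k(t_*)\le a\ell^*+o(1). \label{attstar.eq}
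\end{equation}
For fixed $t>t_*$, (\ref{sandwich.eq}) and (\ref{two.eq}) now give
\[
\Gamma(P_a(t_*);t_*,t)\le H_a(t_*)-H_a(t)\le\frac an\Gamma(p_n;t_*,t)+o(1).
\]
Let $\bar p=\limsup P_a(t_*)\in[0,\infty]$. Take the limit along the
sequence, divide by $t-t_*$, and let $t\downarrow t_*$. The result is
$\kappa(\bar p,t_*)\le\frac an\kappa(p_n,t_*)=\kappa(p_a,t_*)$, so
$\bar p\le p_a$. The upper bound in (\ref{sandwich.eq}) and
(\ref{attstar.eq}) then yield
\[
H_a(0)\le\Gamma(p_a;0,t_*)+a\ell^*+o(1)=H_a^*+o(1).
\]

Suppose $\theta=0$. Then $p_k=k\beta$ and $kR^*=\Gamma(p_k;0,\infty)$. For
each fixed $t$,
\[
H_a(t)\le\frac ak\Gamma(p_k;t,\infty)+o(1)=\Gamma(q_t;t,\infty)+o(1),\qquad
q_t=(1+t)\Bigl[\Bigl(1+\frac{p_k}{1+t}\Bigr)^{a/k}-1\Bigr].
\]
By Lemma~\ref{basic.thm}, $P_a(t)\le q_t+o(1)$, and therefore
$H_a(0)\le\Gamma(q_t;0,\infty)+o(1)=\frac12\log(1+q_t)+o(1)$. Since
$q_t\to a\beta$ as $t\to\infty$, (\ref{profile.eq}) holds in this case too.

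For the converse, Fano's inequality gives
\begin{equation}
R_r\ge H_n(0)-H_{n-f}(0)-o(1). \label{fano.eq}
\end{equation}
By (\ref{two.eq}), $H_n(0)\ge H_n^*-o(1)$. Together with
(\ref{profile.eq}) for $a=n-f$ this gives $R_r\ge R_r^*$.

For achievability, symmetrize the codes of Proposition~\ref{known.thm}.
They have $P_a(0)\ge p_a-o(1)$ for all $a\ge k$. Hence
$H_a(0)\ge\Gamma(p_a;0,t)+a\ell(t)-o(1)$ for each $t$. Taking $t=t_*$, or
$t\to\infty$ if $\theta=0$, gives $H_a(0)\ge H_a^*-o(1)$. So equality holds
in (\ref{profile.eq}), and $H(M|M_{I_n\setminus F})\to R_r^*$ for every $F$.
Use such a code on many independent blocks, and let the repair node store a
random bin index of the resulting sequence of values of $M$. By the
Slepian--Wolf theorem, any bin rate above this conditional entropy allows
recovery with vanishing error, for all of the finitely many $F$ at once.
\end{IEEEproof}

\subsection{Example}

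The rate $R_r^*$ exceeds the cut-set bound by
\[
\frac{n-f}{2k}\log(1+k\beta)-\frac12\log(1+(n-f)\beta).
\]
This is zero when $n-f=k$, which includes the two node case, and when
$\beta=0$. In all other cases it is positive. For $n=3$, $k=f=1$,
$D_1=5/12$ and $D_3=1/8$, we have $\beta=1$ and $\theta=1/6$. Each
operational node stores $2/3$ bit per sample. The repair node needs $0.374$
bit, while the cut-set bound is $0.167$ bit.

\section{Distributed Repair}

Any part of the bin index can be moved from the repair node to the
operational nodes with an $(n,n-f)$ MDS erasure code. The survivors decode
that part, recover $M$, and recompute the lost code symbols. So for
$\beta,\theta\ge0$, all pairs with $R\ge R^*$, $R_r\ge0$ and
\begin{equation}
(n-f)R+R_r\ge(n-f)R^*+R_r^* \label{line.eq}
\end{equation}
are achievable. In particular $R_t\le R^*+R_r^*/(n-f)$.

Theorem~\ref{node.thm} does not show that this is optimal. Once $R>R^*$,
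the extra rate need not be a parity of an optimal code, and it could be
spent on different descriptions that are easier to repair. The next theorem
shows that in a large system this gains nothing to leading order. For fixed
$D_k$ and large $n$, the condition $\theta\ge0$ reads
$nD_n\le kD_k/(1-D_k)+o(1)$, which explains the scaling.

\begin{thm}[Distributed repair]\label{dist.thm}
Fix $k,f\ge1$, $D_k\in(0,1)$ and $\gamma\in(0,1)$. Let $n\to\infty$ with
$nD_n\to\gamma kD_k/(1-D_k)$. Then every achievable pair satisfies
\begin{equation}
(n-f)R+R_r\ge(n-f)R^*+(1-o(1))R_r^*, \label{conv.eq}
\end{equation}
where the $o(1)$ term does not depend on the pair. In particular,
\begin{equation}
R_t=R^*+\frac f{2n^2}\Bigl(1+\log\frac1\gamma\Bigr)+o(n^{-2}).
\label{Rt.eq}
\end{equation}
\end{thm}
\begin{IEEEproof}
Solving (\ref{Da.eq}) gives $\beta\to(1-D_k)/(kD_k)$ and
$n\theta\to1-\gamma$. Hence $nR_r^*\to\frac f2(1+\log(1/\gamma))$, and
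(\ref{Rt.eq}) follows from (\ref{line.eq}) and (\ref{conv.eq}). The proof of
(\ref{conv.eq}) is in the Appendix, and we describe its idea here.

Ozarow's argument bounds the dependence among the survivors through the
auxiliary variable $Z=Z_{t_*}$, and it loses a term $I(M;Z)$. Part of that
term concerns only the failed nodes $F$. We divide the survivors into a
large set $T$ and a small set $U$. We then move $Z$ along a diffusion that
preserves its joint distribution with $M_T$ but forgets $M_F$. This lowers
$I(M;Z)$ by almost $f/(2n)$, and it can be done with a displacement of only
$O(1/n)$. For a suitable size of $U$, the displacement is almost orthogonal
to the descriptions in $U$. Their contribution to the bound then falls by
an arbitrarily small multiple of $1/n$.
\end{IEEEproof}

For comparison, one can apply the known converse of
Proposition~\ref{known.thm} to the $n-f$ survivors. This gives (\ref{Rt.eq})
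as a lower bound with $\log(1/\gamma)$ in place of $1+\log(1/\gamma)$, which
is a vanishing fraction of the true cost as $\gamma\to1$.

\section{Conclusion}

At the Pareto optimal points of the two-level Gaussian problem, binning a
standard multiple description code gives the smallest possible repair node.
In the large system limit of Theorem~\ref{dist.thm}, the same construction
is optimal to leading order for distributed repair. This complements
\cite{HYKL}, where the gain from common messages with two nodes occurs when
the central constraint is slack. We have not determined the repair rate in
the slack range $\theta<0$ for $n>2$, nor the exact distributed repair rate
for a fixed $n$.

\appendices
\section{Proof of the Converse in Theorem \ref{dist.thm}}

Fix $\eta\in(0,1)$, $r>0$ and a positive integer $N$. Below we choose an
integer $K\le2^Nk$. Constants in $O(\cdot)$ may depend on
$k,f,D_k,\gamma,\eta,r$, but not on $N$, $K$, $n$ or the code. Terms
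$o(\cdot)$ refer to $n\to\infty$ with $\eta,r,N$ fixed, and are uniform over
codes. For random vectors they refer to $\|\cdot\|$. Note that $t_*$ and
$p_n$ are of order $n$, $\ell^*$ is of order $1/n$, and $\beta$ has a
positive limit. We write $Z=Z_{t_*}$.

\subsection{Reduction}

For a symmetric code put
\[
Q=\frac{n-f}kH_k(0)+H_n(0)-H_{n-f}(0),\qquad Q^*=(n-f)R^*+R_r^*.
\]
For each $n$, increase $D_k$ and $D_n$ by so little that $Q^*$ changes by
$o(1/n)$ and the limits of $\beta$ and $n\theta$ are unchanged. By
(\ref{fano.eq}), an achievable pair then yields a code that meets the
distortion requirements and has $Q\le(n-f)R+R_r+o(1/n)$. It is enough to
prove $Q\ge Q^*-o(1/n)$, and we may assume $Q\le Q^*$.

This assumption gives $H_k(0)/k\le R^*+O(n^{-2})$. Put $h=H_k(t_*)/k$. From
(\ref{two.eq}) and (\ref{tstar.eq}),
\begin{equation}
\ell^*\le\frac{H_n(t_*)}n\le h\le\ell^*+O(n^{-2}),\qquad
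H_k(t)=O(1/n)\quad(t\ge\eta t_*/2). \label{near.eq}
\end{equation}
The sequence $C_a=ah-H_a(t_*)$ is convex, with $C_0=C_k=0$ and
$C_n=O(1/n)$. It is therefore nonnegative and nondecreasing for $a\ge k$,
and
\begin{equation}
|C_a|\le\frac{|a-k|}{n-k}\,C_n,\qquad 0\le a\le n. \label{Csmall.eq}
\end{equation}

\subsection{Small sets of nodes}

Define the score
\[
\xi_A=\nabla_z\log p(M_A|Z)=t_*\bigl(E[X|M_A,Z]-E[X|Z]\bigr).
\]
Then $\|\xi_A\|^2=t_*^2\kappa(P_{|A|}(t_*),t_*)$, and
$E[\xi_{A'}|M_A,Z]=\xi_A$ for $A\subset A'$. We write
$J(Z|W)=\|\nabla_z\log p(Z|W)\|^2$ for conditional Fisher information.
With $\omega=\|Z\|^2=1+1/t_*$,
\begin{equation}
J(Z|M_A)=\frac1\omega+\|\xi_A\|^2=t_*-t_*^2m_{|A|}(t_*). \label{fisher.eq}
\end{equation}

\begin{lem}\label{corr.thm}
For any $A,A'\subset I_n$,
$\|E[\xi_A|M_{A'},Z]\|^2\le2t_*I(M_A;M_{A'}|Z)$.
\end{lem}
\begin{IEEEproof}
Draw $\tilde X$ from the distribution of $X$ given $(M_A,Z)$, conditionally
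independently of everything else. Given $Z$, it is Gaussian with covariance
$(1+t_*)^{-1}$ times the identity. Also
$E[\tilde X|M_{A'},Z]-E[\tilde X|Z]=E[\xi_A|M_{A'},Z]/t_*$. Data processing,
the Gaussian maximum entropy bound and $-\log(1-x)\ge x$ give
\[
I(M_A;M_{A'}|Z)\ge I(\tilde X;M_{A'}|Z)
\ge\frac{1+t_*}{2t_*^2}\|E[\xi_A|M_{A'},Z]\|^2 .
\]
\end{IEEEproof}

For $|A|=k$ put $Y_A=E[X|M_A]$, $d=D_k+1/t_*$, and
\[
\lambda_A=\frac{Y_A}d-\Bigl(\frac1d-\frac1\omega\Bigr)Z .
\]
Here $\|Z-Y_A\|^2\le d$ and $1/d-1/\omega=k\beta+o(1)$.

\begin{lem}\label{small.thm}
For sets $A$ of bounded size, $\|\xi_A\|^2=|A|\beta+o(1)$ and
$\xi_A=\sum_{i\in A}\xi_i+o(1)$. If $|A|=k$, then $\xi_A=\lambda_A+o(1)$.
\end{lem}
\begin{IEEEproof}
Let $a=|A|\ge1$ and $t_\pm=t_*\pm\sqrt n$. By (\ref{near.eq}) and
(\ref{Csmall.eq}), $H_a(t_*)=a\ell^*+O(a/n^2)$, while
$H_a(t_\pm)\ge a\ell(t_\pm)$. So (\ref{sandwich.eq}) gives
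\begin{align*}
\Gamma(P_a(t_*);t_*,t_+)&\le\tfrac an\Gamma(p_n;t_*,t_+)+O(a/n^2),\\
\Gamma(P_a(t_*);t_-,t_*)&\ge\tfrac an\Gamma(p_n;t_-,t_*)-O(a/n^2).
\end{align*}
On $[t_-,t_+]$ we have $\kappa(p,t)=(1+O(n^{-1/2}))\kappa(p,t_*)$, uniformly
in $p\ge0$. Multiplying by $2t_*^2/\sqrt n$ and using (\ref{tstar.eq}), we
get $\|\xi_A\|^2=a\theta t_*^2/(1+t_*)+o(1)=a\beta+o(1)$.

For $i\ne j$, $I(M_i;M_j|Z)=C_2-2C_1=O(n^{-2})$. Lemma~\ref{corr.thm} then
gives $\ip{\xi_i}{\xi_j}=o(1)$. Since $\ip{\xi_A}{\xi_i}=\|\xi_i\|^2$ for
$i\in A$, expanding the square shows that
$\|\xi_A-\sum_{i\in A}\xi_i\|^2=o(1)$.

Finally, for $|A|=k$ we have
$\xi_A-\lambda_A=\nabla_z\log p(Z|M_A)+(Z-Y_A)/d$. Integration by parts and
(\ref{fisher.eq}) give
\[
\|\xi_A-\lambda_A\|^2=J(Z|M_A)-\frac2d+\frac{\|Z-Y_A\|^2}{d^2}
\le\|\xi_A\|^2+\frac1\omega-\frac1d=o(1).
\]
\end{IEEEproof}

\subsection{Partition of the nodes}

The differences $C_{n-K}-C_{n-2K}$ for $K=k,2k,\ldots,2^{N-1}k$ are
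nonnegative and sum to at most $C_n$. Choose $K$ so that the difference is
at most $C_n/N$. Partition $I_n$ into sets $T,F,U_1,U_2$ with $|F|=f$ and
$|U_1|=|U_2|=K$. Then
\begin{align*}
I(M_{U_j};M_{T\cup F}|Z)&=C_{n-K}-C_{n-2K}-C_K\le C_n/N,\\
I(M_F;M_T|Z)&=C_{n-2K}-C_{n-2K-f}-C_f\le\frac{fC_n}{KN}+O(n^{-2}),
\end{align*}
where the second bound uses convexity and (\ref{Csmall.eq}). By
Lemma~\ref{corr.thm},
\begin{align}
\|E[\xi_{U_j}|M_{T\cup F},Z]\|&=O(N^{-1/2}),\qquad j=1,2,\label{Upred.eq}\\
\|E[\xi_F|M_T,Z]\|+\|E[\xi_T|M_F,Z]\|&\le O((KN)^{-1/2})+o(1).
\label{Fpred.eq}
\end{align}

We also need a linear approximation of $\xi_F$. Fix $A_0\subset T$ of size
$k$, and let $i\in F$. Each element of $A_0\cup\{i\}$ lies in $k$ of the
$k+1$ subsets of size $k$ of that set. Hence, by Lemma~\ref{small.thm},
\[
\xi_i=\frac1k\sum_{A\subset A_0\cup\{i\},\ |A|=k}\lambda_A-\lambda_{A_0}+o(1).
\]
The coefficient of $Z$ on the right is $-\beta+o(1)$. Summing over $F$, we
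find a function $Y$ of $M_{T\cup F}$ such that
\begin{equation}
G:=Y-f\beta Z=\xi_F+o(1). \label{G.eq}
\end{equation}

\subsection{The large set}

Put $t_0=\eta t_*$ and $W=(M_T,Z_{t_0})$. Let $\bar Z=Z-E[Z|W]$ and
$v=\|\bar Z\|^2$. Define
\[
w=\nabla_z\log p(Z|W)+\bar Z/v,\qquad
\zeta_0=\nabla_z\log p(M_F|W,Z)=\xi_{T\cup F}-\xi_T .
\]
The vector $w$ measures how far $Z$ is from being Gaussian given $W$.

\begin{lem}\label{large.thm}
We have $\|w\|^2+\|\zeta_0\|^2=O(K)$ and $n\beta v=c_\eta+o(1)$, where
$c_\eta=(1-\gamma)/\bigl((1-\eta)^{-1}-\gamma\bigr)$.
\end{lem}
\begin{IEEEproof}
By Lemma~\ref{basic.thm} and (\ref{near.eq}),
$\Gamma(P_n(t_*);t_*,\infty)\le\Gamma(p_n;t_*,\infty)+O(1/n)$. Since
$1+t_*+p_n=O(n)$, it follows that
\begin{equation}
p_n\le P_n(t)\le p_n+O(1),\qquad t\le t_*. \label{Pn.eq}
\end{equation}
Let $a=|T|$. By (\ref{immse.eq}), concavity and (\ref{near.eq}),
\[
\frac12\int_{t_0/2}^{t_0}(m_a(s)-m_n(s))\,ds\le H_n(t_0/2)-H_a(t_0/2)
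\le\frac{2K+f}kH_k(t_0/2)=O(K/n).
\]
So $0\le m_a(s)-m_n(s)=O(K/n^2)$ for some $s\le t_0$. As $1/m_n(s)=O(n)$,
this gives $P_n(s)-P_a(s)=O(K)$. By monotonicity and (\ref{Pn.eq}),
\begin{equation}
0\le P_n(t_*)-P_a(t_0)=O(K). \label{PT.eq}
\end{equation}

The noise $Z_{t_0}-Z$ has variance $1/t_0-1/t_*$, so observing $Z_{t_0}$
adds the reciprocal of this variance to the Fisher information. Also
$t_*^2v=(t_*-t_0)^2m_a(t_0)+t_*-t_0$. With (\ref{fisher.eq}) we obtain
\[
J(Z|M,Z_{t_0})=\frac{t_*^2}{t_*-t_0}-\frac{t_*^2}{1+t_*+P_n(t_*)},\qquad
\frac1v=\frac{t_*^2}{t_*-t_0}-\frac{t_*^2}{1+t_*+P_a(t_0)}.
\]
Now $\|w\|^2=J(Z|W)-1/v$ and $\|\zeta_0\|^2=J(Z|W,M_F)-J(Z|W)$. Conditioning
increases Fisher information, so
\[
\|w\|^2+\|\zeta_0\|^2\le J(Z|M,Z_{t_0})-1/v\le P_n(t_*)-P_a(t_0)=O(K).
\]
The claim about $v$ follows from the formula for $1/v$, (\ref{Pn.eq}) and
(\ref{PT.eq}), because $t_*/(1+t_*+p_n)\to\gamma$ and
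$n\beta/t_*\to1-\gamma$.
\end{IEEEproof}

\subsection{Construction of the auxiliary variable}

We use the following standard facts. Let $\mu$ be a distribution on
$\mathbb R^l$ with a smooth positive density $p$, finite second moment and
finite Fisher information. The Dirichlet form $\int|\nabla g|^2d\mu$ defines
a nonpositive self-adjoint operator
$\mathcal L=\Delta+\nabla\log p\cdot\nabla$ on $L^2(\mu)$, and a Markov
semigroup $e^{s\mathcal L}$ that is reversible for $\mu$. The coordinate
functions are in the domain of $\mathcal L$, and $\mathcal Lz=\nabla\log p$.
For a bounded probability density $\psi$ with respect to $\mu$, put
$\psi_s=e^{s\mathcal L}\psi$ and
$\Phi(s)=\int|\nabla\psi_s|^2/\psi_s\,d\mu$. Then
\begin{equation}
\int\psi\log\psi\,d\mu-\int\psi_\tau\log\psi_\tau\,d\mu
=\int_0^\tau\Phi(s)\,ds,\qquad
\mathcal W_2^2(\psi\mu,\psi_\tau\mu)\le\tau\int_0^\tau\Phi(s)\,ds,
\label{OV.eq}
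\end{equation}
where $\mathcal W_2$ is the quadratic Wasserstein distance. These relations
are used in \cite{OV}. They require no convexity of $-\log p$; see
\cite[Sections 4 and 6]{AGS}.

For each value of $W$, take $\mu$ to be the distribution of $Z$ given $W$.
Its density is proportional to a Gaussian convolution times a Gaussian
function, so the assumptions hold almost surely. Let $Z^{(s)}$ be obtained
from $Z$ by running the semigroup for time $s$. Given $(W,M_F)$, the
variable $Z$ has the bounded density $\psi(z)=p(M_F|W,z)/p(M_F|W)$ with
respect to $\mu$, and $Z^{(s)}$ has the density $\psi_s$. Put
$\zeta_s=\nabla\log\psi_s(Z^{(s)})$ and $\tau=rv$. Averaging (\ref{OV.eq})
gives
\begin{equation}
\mathcal E:=I(M_F;Z|W)-I(M_F;Z^{(\tau)}|W)=\int_0^\tau\|\zeta_s\|^2ds .
\label{E.eq}
\end{equation}

Given $(W,M_F)$, couple $\psi\mu$ and $\psi_\tau\mu$ optimally. Use this
coupling to draw $Z'$ from $(W,M_F,Z)$, conditionally independently of
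everything else, and put $\delta=Z'-Z$. By concavity and (\ref{near.eq}),
$\mathcal E\le H(M_F|W)\le fH_k(t_0)/k=O(1/n)$. So (\ref{OV.eq}) gives
\begin{equation}
\|\delta\|\le\sqrt{\tau\mathcal E}=O(1/n). \label{delta.eq}
\end{equation}
The pair $(W,Z')$ has the same distribution as $(W,Z)$. In particular $Z'$
has the distribution of $Z$, and
\begin{equation}
I(M_T;Z')=I(M_T;Z). \label{sameT.eq}
\end{equation}
Next expand $I(M;Z',Z_{t_0})$ by the chain rule, in the order $M_T$, $M_F$,
and the remaining nodes. Compare with the same expansion of
$I(M;Z,Z_{t_0})=I(M;Z)$. The first term is unchanged, the second is smaller
by $\mathcal E$, and the third is no larger by data processing. Thus
\begin{equation}
I(M;Z')\le I(M;Z)-\mathcal E. \label{drop.eq}
\end{equation}

\subsection{Bounding $\mathcal E$}

Let $b(s)=\ip{\zeta_s}{Y}$, with $Y$ as in (\ref{G.eq}). Since
$E[\zeta_s|W,Z^{(s)}]=0$, we have $b(s)=\ip{\zeta_s}{Y-f\beta Z^{(s)}}$. By
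reversibility,
\[
\|Z^{(s)}-Z\|^2=2\ip{\bar Z}{(1-e^{s\mathcal L})\bar Z}
\le-2s\ip{\bar Z}{\mathcal L\bar Z}=2s .
\]
The Cauchy--Schwarz inequality and Lemma~\ref{small.thm} now give, uniformly
for $s\le\tau$,
\begin{equation}
b(s)\le\|\zeta_s\|\bigl(\|G\|+f\beta\sqrt{2\tau}\bigr)
=\|\zeta_s\|\bigl(\sqrt{f\beta}+o(1)\bigr). \label{CS.eq}
\end{equation}
At $s=0$, (\ref{G.eq}), Lemma~\ref{large.thm} and (\ref{Fpred.eq}) give
\begin{equation}
b(0)=\ip{\zeta_0}{\xi_F}+o(1)=\|\xi_F\|^2-\ip{\xi_T}{\xi_F}+o(1)
=f\beta+O(N^{-1/2})+o(1). \label{b0.eq}
\end{equation}

We next show that $b$ decays almost exponentially. Put $\hat G=E[G|W,Z]$,
so that $E[Y|W,Z]=f\beta Z+\hat G$. Given $Z$, the variable $Z_{t_0}$ is
independent of $M$. Therefore (\ref{Fpred.eq}) and (\ref{G.eq}) give
$\|\hat G\|\le O((KN)^{-1/2})+o(1)$. Integration by parts and
self-adjointness give
\[
b(s)=-\ip{e^{s\mathcal L}\mathcal L\bar Z}{f\beta\bar Z+\hat G},
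\]
where we may center $Z$ because $e^{s\mathcal L}\mathcal L\bar Z$ has mean
zero given $W$. Since $w=(\mathcal L+1/v)\bar Z$, the spectral theorem gives
\[
(e^{s\mathcal L}-e^{-s/v})\mathcal L\bar Z=\phi(-v\mathcal L)w,\qquad
\phi(x)=\frac{x\,(e^{-xs/v}-e^{-s/v})}{x-1}.
\]
We have $|\phi(x)|\le2$ for all $x\ge0$. This is clear for $x\ge2$. For
$x\le2$, the mean value theorem bounds $|\phi(x)|$ by $2ue^{-u}$ with
$u=\min\{x,1\}s/v$. Hence, by Lemma~\ref{large.thm},
\begin{equation}
|b(s)-e^{-s/v}b(0)|\le2\|w\|\bigl(f\beta\sqrt v+\|\hat G\|\bigr)
\le O(N^{-1/2})+o(1). \label{decay.eq}
\end{equation}
Here the factor $\sqrt K$ in $\|w\|$ cancels against the factor $K^{-1/2}$
in $\|\hat G\|$.

Together, (\ref{CS.eq})--(\ref{decay.eq}) give
$\|\zeta_s\|^2\ge f\beta e^{-2s/v}-O(N^{-1/2})-o(1)$, uniformly on
$[0,\tau]$. Inserting this in (\ref{E.eq}) and using
$n\beta v=c_\eta+o(1)$, we get
\begin{equation}
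n\mathcal E\ge\frac f2c_\eta(1-e^{-2r})-O(N^{-1/2})-o(1). \label{Elow.eq}
\end{equation}

\subsection{Bounding the rate}

Divide $U_1$ and $U_2$ into blocks of size $k$, and let $\sum_A$ denote the
sum over these $2K/k$ blocks. Put
$\Gamma_k=\Gamma(p_k;0,t_*)=\frac12\log(\omega/d)$. Since $Z'$ has the
distribution of $Z$, we have $\ip Z\delta=-\|\delta\|^2/2$ and
$\|Z'-Y_A\|^2\le d-2\ip{Y_A}\delta$. The Gaussian rate-distortion bound gives
\[
I(M_A;Z')\ge\frac12\log\frac\omega{\|Z'-Y_A\|^2}
\ge\Gamma_k+\frac{\ip{Y_A}\delta}d
=\Gamma_k+\ip{\lambda_A}\delta-O(\|\delta\|^2).
\]
By Lemma~\ref{small.thm}, $\sum_A\lambda_A=\xi_{U_1}+\xi_{U_2}+o(1)$. Given
$(M_{T\cup F},Z)$, the displacement $\delta$ is independent of $M_{U_j}$.
So $|\ip{\xi_{U_j}}\delta|=O(N^{-1/2}/n)$ by (\ref{Upred.eq}) and
(\ref{delta.eq}), and
\begin{equation}
\sum_AI(M_A;Z')\ge\frac{2K}k\Gamma_k-O(N^{-1/2}/n)-o(1/n). \label{blocks.eq}
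\end{equation}

Let $S=I_n\setminus F$. Subadditivity of entropy given $Z'$, followed by
(\ref{sameT.eq}) and (\ref{drop.eq}), gives
\begin{align*}
H(M_T)+\sum_AH(M_A)-H(M_S)
&\ge I(M_T;Z')+\sum_AI(M_A;Z')-I(M_S;Z')\\
&\ge I(M_T;Z)+\sum_AI(M_A;Z')-I(M;Z)+\mathcal E .
\end{align*}
Since $C_{|T|}\ge0$ and $H_k(0)-H_k(t_*)\ge\Gamma_k$, we also have
\[
\frac{|T|}kH_k(0)-H(M_T)\ge\frac{|T|}k\Gamma_k-I(M_T;Z).
\]
Add these two inequalities and $H(M)\ge I(M;Z)+n\ell^*$. The left sides sum
to $Q$, so (\ref{blocks.eq}) yields
\[
Q\ge\frac{n-f}k\Gamma_k+n\ell^*+\mathcal E-O(N^{-1/2}/n)-o(1/n).
\]
On the other hand, (\ref{Hstar.eq}), (\ref{tstar.eq}) and (\ref{Rr.eq}) give
\[
Q^*=\frac{n-f}k\Gamma_k+n\ell^*+\frac f{2n}+o(1/n).
\]
With (\ref{Elow.eq}) we conclude that
\[
\liminf_{n\to\infty}n(Q-Q^*)\ge
\frac f2\bigl(c_\eta(1-e^{-2r})-1\bigr)-O(N^{-1/2}).
\]
Let first $N\to\infty$, then $r\to\infty$, and finally $\eta\to0$, so that
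$c_\eta\to1$. This proves $Q\ge Q^*-o(1/n)$, and hence (\ref{conv.eq}).

\end{document}
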